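# Universal Satisficing in Bandits: Competing with Every Algorithm on Every Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In satisficing bandits, each pull is charged the amount by which its mean reward falls short of a known threshold $S$. Constant satisficing regret is known to be attainable when the learner is given the correct problem class and a learning oracle for it. We show that the learner need not know which class or algorithm is correct. Our template, SALT, takes any countable family of policies $\pi_i$, which need have no guarantees, and weights with $\sum_i w_i\le1$. On every instance, for every $i$ and every margin $\Delta\in(0,1]$, its expected satisficing regret over an infinite horizon is at most $(D_i+5/\Delta)/w_i$. Here $D_i$ is the expected peak of the *net* shortfall of $\pi_i$ below $S+\Delta$, so the benchmark may offset bad pulls with good ones while SALT may not. The leading constants are exactly optimal: competitive ratios $\rho_i$ can be guaranteed if and only if $\sum_i1/\rho_i\le1$. Consequently, one policy attains the satisficing rates of countably many problem classes at once, which is impossible for standard regret. We extend the result to every criterion that can be estimated at the square-root rate by repeating an arm, including several simultaneous thresholds and conditional value at risk.

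## 1. Introduction

A bandit learner repeatedly selects arms with unknown mean rewards. A *satisficing* learner, in the sense of Simon (1956), only wants these means to reach a given threshold. Its *satisficing regret* adds up the shortfalls of individual pulls and gives no credit for a surplus.

Feng, Ma and Zhu (2024) proved a general theorem about this objective. Suppose the instance lies in a given class, and an oracle has sublinear standard regret on that class. If some arm exceeds the threshold, their template SELECT has satisficing regret that does not grow with the horizon. The guarantee depends on choosing the right model, and a decision maker often knows the target much better than the model.

- **Pricing:** A seller with a revenue target may have a linear demand model, a concave revenue model and a nonparametric fallback, without knowing which is valid.
- **System tuning:** An operator may have several tuning heuristics with no guarantees, and may need to meet latency and availability targets together.

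For standard regret, model uncertainty has a polynomial price. No algorithm attains the minimax rates of two different Hölder classes at once (Locatelli and Carpentier 2018, Hadiji 2019). It is natural to ask whether a satisficing learner must pay such a price too.

The obstacle to combining algorithms is that satisficing regret cannot be read off their rewards. A policy that alternates between means $S-0.1$ and $S+0.2$ beats the threshold on average, yet its satisficing regret is linear. When the arm set is large, the policy may never repeat an arm, so its individual means cannot be estimated from its own data either.

### 1.1. Main Contributions

We propose SALT, for **S**atisficing via **A**ccounting and **L**ingering **T**rials.

- Section 3 describes SALT. Its only inputs are the threshold, the base policies and their weights.
- Section 4 proves the main result, an instance-by-instance comparison with every base policy (Theorem 1). With restarts, a base policy only needs to perform well at a single horizon (Theorem 2). A trusted oracle can be added to control standard regret when the threshold is out of reach (Theorem 3).
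- Section 5 derives adaptation to an unknown problem class. It also removes the logarithmic gaps in the finite-armed and Lipschitz bounds of Feng et al. (2024). Theorem 4 shows that the leading constants of Theorem 1 are exact and that its additive term is optimal up to an absolute constant.
- Section 6 treats criteria for which a single pull gives no unbiased estimate. The leading constants are preserved to any desired accuracy (Theorem 5).

### 1.2. Related Works

The closest work is Feng et al. (2024). Earlier constant-regret results for finitely many arms include Bubeck et al. (2013), Garivier et al. (2019), Tamatsukuri and Takahashi (2019) and Michel et al. (2023). Recent work treats nonstationarity (Zhang et al. 2026) and knapsacks (Feng et al. 2026). Each of these guarantees concerns a model fixed in advance.

Agarwal et al. (2017) and Abbasi-Yadkori et al. (2020) combine bandit algorithms under standard regret. Zhu and Nowak (2022) and Ji et al. (2026) prove further limits on adaptation. Knowing the optimal value restores adaptivity in some models (Locatelli and Carpentier 2018, Zhu and Nowak 2020). In that case no arm has a surplus, so cumulative reward reveals the regret and the obstacle above disappears. The resulting bounds also grow with the horizon.

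Several of our ingredients are borrowed. Serving the option with the smallest observed deficit appears in Tamatsukuri and Takahashi (2019) for arms and in Zhu and Nowak (2020) for algorithms. Weighted interleaving is the idea of Levin's (1973) universal search, and our restarts follow the spirit of Luby et al. (1993). Proposition 1 is classical random walk theory (Feller 1971, Chapter XII). Section 6 uses randomized truncation, as in Rhee and Glynn (2015), and the lower confidence bound test of SELECT. What is new is a way to measure the satisficing regret of an arbitrary policy while it runs, cheaply enough to keep the exact leading constant.

## 2. Problem Formulation

Let $\mathcal A$ be any measurable arm set. An *instance* gives each arm $a$ a reward distribution on $[0,1]$ with mean $r(a)$, and each pull returns an independent draw. A pull may also reveal side information, so an arm can be a policy in a contextual bandit or an episodic MDP. The learner knows a threshold $S\in[0,1]$. No problem class is assumed.

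A *policy* is a non-anticipatory, possibly randomized rule for choosing arms $A_1,A_2,\dots$ For a level $s$ and a horizon $T\le\infty$, define

$$
\mathrm{Regret}_s(\pi,T)=\sum_{t=1}^T\big(s-r(A_t)\big)_+,\qquad
\mathrm{Deficit}_s(\pi,T)=\sup_{0\le n\le T}\ \sum_{t=1}^n\big(s-r(A_t)\big),
$$

where $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. Both quantities refer to a run of $\pi$ alone. We omit $\pi$ when it is the learner's own policy.

The satisficing regret is $\mathrm{Regret}_S$. With $r^*=\sup_a r(a)$, the standard regret is $\mathrm{Regret}=\mathrm{Regret}_{r^*}=\mathrm{Deficit}_{r^*}$. The instance is *realizable* if $r^*\ge S$, and its *exceeding gap* is then $\Delta_S^*=r^*-S$.

**Remark 1.** We always have $\mathrm{Deficit}_s\le\mathrm{Regret}_s$. The first can be bounded while the second grows linearly. A comparison with a policy's deficit is therefore stronger than a comparison with its satisficing regret.

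**Remark 2.** Feng et al. (2024) allow the noise to depend on the history. We assume independent draws so that a base policy can be paused and resumed without changing its law.

## 3. SALT: Satisficing via Accounting and Lingering Trials

Let $\pi_1,\pi_2,\dots$ be finitely or countably many policies, with weights $w_i>0$ and $\sum_iw_i\le1$. SALT keeps one *account* per policy and runs in rounds. Suppose account $i$ has completed $n-1$ rounds, in which $\pi_i$ observed $Y^i_1,\dots,Y^i_{n-1}$. The account then posts the *quote*

$$
Q_i(n)=\sum_{t<n}(S-Y_t^i)+1+\sqrt{8n}.\tag{1}
$$

Each round has three steps.

**Step 1. Choose an Account.** Select an account $i$ whose current quote divided by $w_i$ is smallest, breaking ties by index. Let this be its $n$-th round. The minimum exists because unused accounts quote at least 1, and only finitely many weights exceed any positive number.

**Step 2. Follow Its Policy.** Pull the arm $A_n^i$ requested by $\pi_i$, and return the observation to $\pi_i$.

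**Step 3. Lingering Trial.** With probability $p_n=1/\sqrt{2n}$, keep pulling the same arm. Writing $Z_1,Z_2,\dots$ for the new rewards, stop at the first $k$ with $\sum_{l\le k}(Z_l-S)<0$. These rewards are not shown to $\pi_i$. A trial may last forever.

**Remark 3 (The Role of Trials).** Write
$$(S-r)_+=(S-r)+(r-S)_+.$$
The rewards in Step 2 estimate the first term without bias. The second term is the surplus that can hide regret. A trial lasts forever with probability at least $(r-S)_+$, and no regret is incurred after that. Hence a policy cannot hide much regret without giving the learner a permanently satisficing arm. Over $n$ rounds, the trials cost at most $\sum_{t\le n}p_t$, and the hidden regret is at most $1/p_n$, both in expectation. Our choice of $p_n$ bounds each by $\sqrt{2n}$, which explains the last term of (1).

## 4. Regret Analysis

**Theorem 1.** *On every instance, for every $T\le\infty$, every $i$ and every $\Delta\in(0,1]$, SALT satisfies*

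$$
\mathbb E[\mathrm{Regret}_S(T)]\le\frac1{w_i}\left(\mathbb E\big[\mathrm{Deficit}_{S+\Delta}(\pi_i,T)\big]+\frac5\Delta\right).\tag{2}
$$

*For finite $T$, it also satisfies*
$$\mathbb E[\mathrm{Regret}_S(T)]\le\frac1{w_i}\Big(\mathbb E[\mathrm{Deficit}_S(\pi_i,T)]+5\sqrt T\Big).$$

SALT is not given $i$, $\Delta$ or $T$, so the best $i$ and $\Delta$ may be chosen separately for each instance.

The theorem has content even for one policy of weight 1. Feng et al. (2024, Remark 2) stress that satisficing regret forbids compensation across time. By (2), every policy that relies on compensation can be converted into one that does not, at the price of a margin $\Delta$ and an additive $5/\Delta$.

*Proof Sketch.* The full proof is in Appendix A. It rests on two propositions. The first describes a trial.

**Proposition 1.** *Consider a trial on an arm with $u=r(a)-S$. Its expected satisficing regret is at most 1, and it lasts forever with probability at least $u_+$.*

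The second concerns Step 1, and we state it abstractly for later use. An *account* is any procedure that pulls arms in rounds, using only its own observations and randomness. A round has at least one pull and may never end. Fix a nonnegative cost for each arm, by default $(S-r(a))_+$.

Call an account *metered* if each round $n$ has a *charge* $g(n)$ and a *quote* $Q(n)$ with the following properties.

- **(M1)** Given the account's first $n-1$ rounds, the expected cost of round $n$ is at most its expected charge.
- **(M2)** $g(1)+\dots+g(n)\le Q(n)$, the learner knows $Q(n)$ before round $n$ starts, and $Q(1)\ge1$.

The charge $g(n)$ must be determined by the first $n$ rounds and bounded by a constant depending only on $n$. It need not be observable.

**Proposition 2.** *Schedule metered accounts by Step 1. For finite $T$, let $H_i$ be the largest quote that account $i$ posts at a scheduling decision up to time $T$. The expected cost of the first $T$ pulls is at most $\mathbb E[\inf_iH_i/w_i]$.*

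Proposition 1 shows that the accounts of SALT are metered. A margin $\Delta$ then absorbs both the noise and the square-root term in (1), which bounds $\mathbb E[H_i]$. ∎

A good learning algorithm can have infinite expected deficit because of rare failures. Restarts remove this difficulty. *SALT with restarts* runs independent copies $l=1,2,\dots$ of each $\pi_j$, with weights $w_j/(l(l+1))$.

**Theorem 2.** *Suppose that, on the given instance, some $j$, some $\Delta>0$ and some integer $n\ge1$ satisfy*

$$
B:=\mathbb E\big[\mathrm{Deficit}_{S+\Delta}(\pi_j,n)\big]+5\sqrt n\ \le\ \frac{\Delta n}4 .
$$

*Then SALT with restarts satisfies $\mathbb E[\mathrm{Regret}_S(\infty)]\le32B/w_j$.*

The proof is in Appendix B. Nothing is required of $\pi_j$ after time $n$.

For the non-realizable case, suppose the learner trusts one oracle: $\mathtt{ALG}(t)$ has expected standard regret at most a known $R(t)\ge1$ over $t$ steps. Add an account $0$ of weight $w_0$, keeping the total weight at most 1. Its $k$-th round is a full run of $\mathtt{ALG}(2^k)$, and its quote is $Q_0(k)=\sum_{l\le k}R(2^l)$.

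**Theorem 3.** *Suppose the trusted bound holds on the given instance. If $r^*\ge S$, the conclusions of Theorems 1 and 2 remain valid after account 0 is added. If $r^*<S$, then, whatever the other policies do,*

$$
\mathbb E[\mathrm{Regret}(T)]\le\frac1{w_0}\sum_{k\ge1:\ 2^k\le T+1}R(2^k).
$$

For $R(t)=Ct^\alpha\log^\beta(et)$ with $\alpha>0$ and $\beta\ge0$, the right side is $O(R(T)/w_0)$. The proof is in Appendix C.

## 5. Examples

**1. Finite-Armed Bandits.** Let $\pi_k$ always pull arm $k$. Its deficit at level $r(k)$ is zero, so Theorem 1 gives the following.

**Corollary 1.** *For every arm $k$ with $r(k)>S$,*
$$\mathbb E[\mathrm{Regret}_S(\infty)]\le\frac5{w_k\,(r(k)-S)}.$$
*With $K$ arms and equal weights, the bound is $5K/\Delta_S^*$.*

This matches the $\Omega(K/\Delta_S^*)$ lower bound of Feng et al. (2024, Theorem 3).

**2. Unknown Problem Class.** Let $\mathcal R_1,\mathcal R_2,\dots$ be classes of instances on the same arm set. Suppose $\mathtt{ALG}_j(t)$ has expected standard regret at most $C_jt^{\alpha_j}\log^{\beta_j}(t)$ on $\mathcal R_j$ for $t\ge2$, where $C_j\ge1$, $1/2\le\alpha_j<1$ and $\beta_j\ge0$. Outside $\mathcal R_j$ it may pull arms arbitrarily. Let $\pi_j$ run $\mathtt{ALG}_j(2),\mathtt{ALG}_j(4),\dots$ in turn.

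**Corollary 2.** *For every $j$ and every instance in $\mathcal R_j$ with $\Delta_S^*>0$, SALT with restarts satisfies*

$$
\mathbb E[\mathrm{Regret}_S(\infty)]\le\frac{c_j}{w_j}\;C_j^{\frac1{1-\alpha_j}}\left(\frac1{\Delta_S^*}\right)^{\frac{\alpha_j}{1-\alpha_j}}\left(\log\frac{eC_j}{\Delta_S^*}\right)^{\frac{\beta_j}{1-\alpha_j}},
$$

*where $c_j$ depends only on $\alpha_j$ and $\beta_j$.*

This is the rate that SELECT attains when it is told $j$, up to the constant factor $1/w_j$. SALT is not told $j$, $C_j$, $\alpha_j$ or $\beta_j$.

For example, one policy on $[0,1]^d$ has both of the following guarantees.

- Its regret is $\tilde O(\mathrm{poly}(d)/\Delta_S^*)$ on concave 1-Lipschitz instances, using the oracle of Agarwal et al. (2011).
- Its regret is $O_d(L^d/(\Delta_S^*)^{d+1})$ on $L$-Lipschitz instances, for a fixed $L\ge1$, using MOSS (Audibert and Bubeck 2009) on a uniform grid.

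The second bound matches the lower bound of Feng et al. (2024, Theorem 5) with no logarithmic factor. Countably many further smoothness levels, kernels or feature maps can be included, and each fixed class pays only a constant factor.

**3. All Algorithms.** Only countably many policies can be implemented by finite programs. Taking all of them as base policies gives the next result.

**Corollary 3.** *For each arm set and threshold there is one policy with the following property. For every programmable policy $\pi$ there is a constant $C_\pi$ such that, on every instance,*

$$
\mathbb E[\mathrm{Regret}_S(\infty)]\le C_\pi\inf_{0<\Delta\le1}\left(\mathbb E\big[\mathrm{Regret}_{S+\Delta}(\pi,\infty)\big]+\frac1\Delta\right).
$$

This is an existence statement. We do not claim that the resulting policy is computable.

### 5.1. Lower Bounds

The factor $1/w_i$ is necessary on both terms of (2). The following bounds apply to all learners, including those that know the base policies in full.

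**Theorem 4.**

*(a) Fix $S\in(0,1)$. There are an arm set and policies $\pi_1,\pi_2,\dots$ with the following property. Let $\rho_1,\dots,\rho_M>0$. Suppose that for each $\Delta\in(0,1-S)$, some learner and some finite constant $F$ satisfy*

$$
\mathbb E[\mathrm{Regret}_S(\infty)]\le\rho_i\,\mathbb E\big[\mathrm{Regret}_{S+\Delta}(\pi_i,\infty)\big]+F
$$

*on all instances and for all $i\le M$. Then $\sum_{i\le M}1/\rho_i\le1$.*

*(b) Let $S=1/2$ and $\rho_1,\dots,\rho_K\ge1$. Suppose a learner for $K$-armed Bernoulli bandits satisfies $\mathbb E[\mathrm{Regret}_S(\infty)]\le\rho_k/(r(k)-S)$ whenever $r(k)>S$. Then $\sum_k1/\rho_k\le640$.*

Theorem 1 with $w_i=1/\rho_i$ is the converse of part (a). Thus the competitive ratios that can be guaranteed for every family of policies are exactly those with $\sum_i1/\rho_i\le1$.

**Remark 4 (The Margin Is Necessary).** Take $S=1/2$, two Bernoulli arms with means $1/2\pm\epsilon$ in unknown order, and infinitely many arms that pay 0. By the standard two-point argument, any learner incurs regret $\Omega(1/\epsilon)$ within $\lceil\epsilon^{-2}\rceil$ steps for one of the two orders. This remains true if an arm that it is sufficiently unlikely to pull by then is changed to pay 1. Now $\Delta_S^*=1/2$, and one of the two constant policies has no regret at level $S$. So no horizon-free bound in terms of $\mathrm{Regret}_S(\pi_i,\infty)$, $w_i$ and $\Delta_S^*$ alone is possible.

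For comparison, we record the folklore fact that standard regret admits no finite competitive ratio.

**Proposition 3.** *There are two policies such that, for every constant $\rho$, no learner satisfies*
$$\mathbb E[\mathrm{Regret}(T)]\le\rho\min_{i\le2}\mathbb E[\mathrm{Regret}(\pi_i,T)]+o(T)$$
*uniformly over instances, even if it knows $T$.*

Theorem 4 and Proposition 3 are proved in Appendix D.

## 6. Several Aspiration Levels and Risk Criteria

### 6.1. Key Challenges and Insufficiency of SALT

The quote (1) needs an unbiased estimate of $r(a)$ from one pull. None exists when an arm is judged by its worst coordinate or by a risk measure. We now let a pull return an independent observation in any space, and we let $r(a)\in[0,1]$ be any functional of the arm's distribution. Regret and deficit are defined from $r$ as before.

**Condition 1.** There are a known $\Lambda\ge1$ and estimators $\hat r_k$, computed from $k$ pulls of an arm, such that for all $a$, all $k\ge1$ and all $x\ge0$,

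$$
\Pr\Big(|\hat r_k-r(a)|>\sqrt{\Lambda(1+x)/k}\Big)\le e^{-x}.
$$

Here are two examples.

- **Several thresholds.** Observations lie in $[0,1]^m$, with means $r_j(a)$ and thresholds $S_j\in[0,1]$. Take $r(a)=\frac12+\frac12\min_j(r_j(a)-S_j)$ and $S=\frac12$. Hoeffding's inequality gives $\Lambda=\log(em)$.
- **Conditional value at risk.** Let $r(a)$ be the mean of the lowest $q$-fraction of a reward distribution on $[0,1]$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\Lambda=q^{-2}$.

### 6.2. SALT-AUDIT

Fix $\gamma\in(0,1/4]$, and put
$$\lambda_n=\sqrt{5\Lambda\log(en)},\qquad L_n=\lambda_n\sqrt n/\gamma.$$
SALT-AUDIT keeps Steps 1 and 2. In an account's $n$-th round, it replaces Step 3 by the following step.

**Step 3′. Audit.** Draw $J\in\{0,\dots,n\}$ independently, with $\Pr(J\ge k)=1/\sqrt{nk}$ for $1\le k\le n$. Pull the current arm up to $J$ more times, computing $\hat r_k$ from these new samples. Stop with a *verdict* at the first $k$ such that

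$$
|\hat r_k-S|\ge\frac{\lambda_n}{\gamma\sqrt k}.\tag{3}
$$

If the verdict has $\hat r_k<S$, *flag* the round and end it. If it has $\hat r_k>S$, keep pulling and updating for as long as $\hat r_k-\varepsilon_k\ge S$, where $\varepsilon_k=\lambda_{\max\{n,k\}}/\sqrt k$. If there is no verdict, end the round.

The quote is now

$$
Q(n)=(1+2\gamma)\sum_{t<n}L_t\,\mathbf 1\{\text{round }t\text{ is flagged}\}+14L_n.\tag{4}
$$

### 6.3. Regret Analysis of SALT-AUDIT

**Theorem 5.** *Assume Condition 1.*

*(a) There is an absolute constant $c$ such that, for every $T\le\infty$, every $i$ and every $\Delta\in(0,1]$,*

$$
\mathbb E[\mathrm{Regret}_S(T)]\le\frac1{w_i}\left((1+5\gamma)\,\mathbb E\big[\mathrm{Deficit}_{S+\Delta}(\pi_i,T)\big]+\frac{c\Lambda}{\gamma^3\Delta}\log\frac{\Lambda}{\gamma\Delta}\right).
$$

*(b) Theorem 2 holds for SALT-AUDIT with restarts, with $B=2\,\mathbb E[\mathrm{Deficit}_{S+\Delta}(\pi_j,n)]+27L_n$.*

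In particular, $m$ simultaneous thresholds enter only through the additive term, and only logarithmically.

*Proof Sketch.* An arm at distance $|u|$ from the threshold needs about $(\lambda_n/(\gamma u))^2$ samples to trigger (3). The audit lasts that long with probability about $|u|/L_n$. So $L_n$ times the indicator of a flag estimates $u_-$ almost without bias. In the same way, an arm with surplus $u_+$ is kept forever with probability about $u_+/L_n$. The full proof is in Appendix E. ∎

## 7. Conclusion

A known threshold lets one learner compete with every member of a countable family of algorithms on every instance, and the exact price is the inequality $\sum_i1/\rho_i\le1$. Standard regret has no such property.

Our results concern expected regret in stationary environments. It remains open which tail guarantees are compatible with the exact leading constants, and whether the logarithmic factor in Theorem 5 is needed.

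# Appendix

## A. Proof of Theorem 1

We take $T$ finite in all upper bounds. The case $T=\infty$ follows by monotone convergence.

Pulls are independent and each account sees only its own data. We may therefore generate the runs of the accounts in advance, independently, and let Step 1 interleave them. A base policy never sees its trials, so its trajectory $(A_n,Y_n)_{n\ge1}$ is a run of that policy alone. We generate this trajectory for all $n$.

Let $N_i\le\infty$ be the first round of account $i$ that never ends. The event $\{n\le N_i\}$ is determined by the account's first $n-1$ rounds, and

$$
H_i\le\max_{n\le\min\{T,N_i\}}Q_i(n).\tag{5}
$$

**The accounts are metered.** Fix an account and define

$$
g(n)=S-Y_n+p_n+\frac{\mathbf 1\{\text{round }n\text{ never ends}\}}{p_n}.
$$

Condition on the earlier rounds and on $A_n$, and let $u=r(A_n)-S$. By Proposition 1, the expected cost of the round is at most $u_-+p_n$, and the round never ends with probability at least $p_nu_+$. The expected charge is therefore at least $-u+p_n+u_+=u_-+p_n$. This is (M1).

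If round $n$ is reached, all earlier rounds have ended. Since $S-Y_n\le1$, $\sum_{t\le n}p_t\le\sqrt{2n}$ and $1/p_n=\sqrt{2n}$, we get $\sum_{t\le n}g(t)\le Q(n)$. This is (M2).

**Bounding the quotes.** Let $M_n=\sum_{t\le n}(r(A_t)-Y_t)$. Then

$$
Q(n)=\sum_{t<n}\big(S+\Delta-r(A_t)\big)+\Big[M_{n-1}-\tfrac\Delta5(n-1)\Big]+\Big[1+\sqrt{8n}-\tfrac{4\Delta}5(n-1)\Big].
$$

For $n\le T$, the first term is at most $\mathrm{Deficit}_{S+\Delta}(\pi_i,T)$.

By Hoeffding's lemma, $\exp\big(\frac{8\Delta}5(M_n-\frac{\Delta n}5)\big)$ is a supermartingale. By the maximal inequality, the supremum of the second term exceeds $x\ge0$ with probability at most $e^{-8\Delta x/5}$. Its mean is thus at most $5/(8\Delta)$.

The third term is at most $1+4\Delta/5+5/(2\Delta)\le4.3/\Delta$. Hence
$$\mathbb E[H_i]\le\mathbb E[\mathrm{Deficit}_{S+\Delta}(\pi_i,T)]+5/\Delta,$$
and Proposition 2 gives (2).

Finally, Doob's inequality gives $\mathbb E[\max_{n\le T}M_n]\le2\sqrt{T/4}=\sqrt T$. Since $\sqrt T+1+\sqrt{8T}\le5\sqrt T$,

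$$
\mathbb E\Big[\max_{n\le T}Q_i(n)\Big]\le\mathbb E[\mathrm{Deficit}_S(\pi_i,T)]+5\sqrt T.\tag{6}
$$

The second claim follows from (5), (6) and Proposition 2. ∎

### A.1. Proof of Proposition 1

Let $W_k=\sum_{l\le k}(Z_l-S)$ and $\tau=\inf\{k:W_k<0\}$. If $u\ge0$, the trial has no regret. If $u<0$, optional stopping gives
$$|u|\,\mathbb E[\tau\wedge k]=-\mathbb E[W_{\tau\wedge k}]\le1.$$
Letting $k\to\infty$ proves the first claim.

For the second, let $u>0$, $m_k=\min_{0\le l\le k}W_l$ and $m_k'=\min_{1\le l\le k+1}W_l$. The variable $m_k'$ is $W_1$ plus a copy of $m_k$, so $\mathbb E[m_k']=u+\mathbb E[m_k]$. Also $m_{k+1}=m_k'-(m_k')_+$. Therefore

$$
\mathbb E[(m_k')_+]=u+\mathbb E[m_k]-\mathbb E[m_{k+1}]\ge u.
$$

Since $m_k'\le W_1\le1$, we obtain $\Pr(m_k'>0)\ge u$. These events decrease in $k$, and their intersection implies $\tau=\infty$. ∎

### A.2. Proof of Proposition 2

At most $T$ rounds start by time $T$. Count their full costs, including pulls made after time $T$. Whether the $s$-th round overall starts by time $T$, and which account it serves, are determined by the earlier rounds. By (M1), the expected total cost is therefore at most the expected total charge of these rounds.

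Let $V=\inf_iH_i/w_i\ge0$. Consider an account $j$ that is served, and let $n_j$ be its last round to start by time $T$. When that round was selected, Step 1 ensured $Q_j(n_j)/w_j\le H_i/w_i$ for all $i$. By (M2), the total charge of account $j$ is at most $Q_j(n_j)\le w_jV$. Summing over $j$ bounds the total charge by $V$ on every sample path. ∎

## B. Proofs of Theorem 2 and Corollary 2

**Theorem 2.** Consider one copy of $\pi_j$, with account index $i$. Let $N=\min\{n,N_i\}$ and $u_t=r(A_t)-S$. By Proposition 1,

$$
\mathbb E\sum_{t\le N}(u_t)_+\le\mathbb E\sum_{t\le N}\frac{\mathbf 1\{\text{round }t\text{ never ends}\}}{p_t}\le\sqrt{2n}.
$$

Moreover $\Delta N-\sum_{t\le N}u_t\le\mathrm{Deficit}_{S+\Delta}(\pi_j,n)$. Hence $\Delta\,\mathbb E[N]\le B$, and
$$\Pr(N_i>n)\le\frac{B}{\Delta n}\le\frac14.$$

By (6) and Markov's inequality, $\max_{t\le N}Q_i(t)\le4B$ with probability at least $3/4$. Call the copy *good* if this holds and $N_i\le n$. Copies are good independently, each with probability at least $1/2$. By (5), a good copy has $H_i\le4B$ for every horizon $T$.

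The number $G$ of the first good copy is dominated by a geometric variable with success probability $1/2$, so $\mathbb E[G(G+1)]\le8$. Proposition 2 bounds the expected regret by $4B\,\mathbb E[G(G+1)]/w_j\le32B/w_j$. ∎

**Corollary 2.** Drop the index $j$ and take $\Delta=\Delta_S^*$, so that the deficit is the standard regret. The first $n$ steps use only runs $\mathtt{ALG}(2^k)$ with $2^k\le n+1$. Summing their regret bounds gives at most $7Cn^\alpha\log^\beta(en)$. Hence $B\le12Cn^\alpha\log^\beta(en)$.

This is at most $\Delta n/4$ for

$$
n=\Big\lceil c\,\big((C/\Delta)\log^\beta(eC/\Delta)\big)^{1/(1-\alpha)}\Big\rceil
$$

when $c$ is large enough in terms of $\alpha$ and $\beta$. Theorem 2 then bounds the regret by $8\Delta n/w$. ∎

## C. Proof of Theorem 3

Give arm $a$ the cost $(\min\{S,r^*\}-r(a))_+$. This is its satisficing regret if $r^*\ge S$, and its standard regret otherwise.

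The cost never exceeds $(S-r(a))_+$, so the original accounts remain metered. It never exceeds $r^*-r(a)$, so account 0 is metered by the charges $g(k)=R(2^k)$. Proposition 2 therefore applies. The proofs of Theorems 1 and 2 only bound quotes of the original accounts, so they are unchanged.

If account 0 posts $Q_0(k)$ at a decision up to time $T$, it has already used $2^k-2\le T-1$ pulls. Thus $H_0\le\sum_{k:\,2^k\le T+1}R(2^k)$, and Proposition 2 gives the last claim. ∎

## D. Proofs for Lower Bounds

### D.1. Proof of Theorem 4(a)

Let the arms be pairs $(i,k)$ of positive integers. Policy $\pi_i$ pulls $(i,1),(i,2),\dots$ until it sees reward 1, and then stays on that arm. In instance $(i,k)$, arm $(i,k)$ pays 1 and all others pay 0. On this instance, $\mathrm{Regret}_{S+\Delta}(\pi_i,\infty)=(S+\Delta)(k-1)$.

Let $\sigma(i,k)$ be the time at which the learner first pulls $(i,k)$ when all arms pay 0. Until then, it behaves in the same way on instance $(i,k)$. Its expected regret there is thus at least $S(\mathbb E[\sigma(i,k)]-1)$. With $\kappa=(S+\Delta)/S$, the hypothesis gives

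$$
\mathbb E[\sigma(i,k)]\le\kappa\rho_ik+1+F/S .
$$

Put $s=\sum_{i\le M}1/\rho_i$, and consider the pairs with $i\le M$ and $k\le x/\rho_i$. As $x\to\infty$, there are $sx+O(1)$ of them. Their times $\sigma(i,k)$ are almost surely finite and are distinct positive integers. Therefore

$$
\frac{(sx+O(1))^2}2\le\sum_{i\le M}\ \sum_{k\le x/\rho_i}\mathbb E[\sigma(i,k)]\le\frac{\kappa sx^2}2+O(x).
$$

It follows that $s\le\kappa$. Let $\Delta\to0$. ∎

### D.2. Proof of Theorem 4(b)

Let $x=4\max_k\rho_k$ and $\Delta_k=\rho_k/x\le1/4$. In instance 0, each arm $k$ has mean $1/2-\Delta_k$. Instance $k$ changes only arm $k$, to mean $1/2+\Delta_k$.

Stop the learner when its pull counts $n_k$ first satisfy $\sum_k\Delta_kn_k\ge4x$. This is a bounded stopping time. With $y_k=\Delta_k\mathbb E_0[n_k]$, we have $\sum_ky_k\le5x$.

On instance $k$, the hypothesis gives $\mathbb E_k[\sum_{j\ne k}\Delta_jn_j]\le\rho_k/\Delta_k=x$. By Markov's inequality, the event $\{\Delta_kn_k\ge2x\}$ has probability at least $1/2$ on instance $k$, and at most $y_k/(2x)$ on instance 0.

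The divergence from $\mathrm{Bernoulli}(1/2-\Delta_k)$ to $\mathrm{Bernoulli}(1/2+\Delta_k)$ is at most $16\Delta_k^2$. By the chain rule, the divergence between the stopped histories is at most $16\Delta_ky_k$. Pinsker's inequality now gives

$$
\frac12\le\frac{y_k}{2x}+\sqrt{8\Delta_ky_k}.
$$

Thus $y_k\ge x/2$ or $y_k\ge1/(128\Delta_k)$. In both cases $y_k\ge x/(128\rho_k)$. Summing over $k$ proves the claim. ∎

### D.3. Proof of Proposition 3

Let arm 0 pay $1/2$, and let arms $1,2,\dots$ pay 0. Policy $\pi_1$ always pulls arm 0. Policy $\pi_2$ pulls $1,2,\dots$ until it sees reward 1, and then stays on that arm.

Suppose the stated bound holds with additive term $F_T$. Since $\pi_1$ has no regret, the learner pulls nonzero arms at most $2F_T$ times in expectation. So some arm $k$ with $1\le k\le\lfloor4F_T\rfloor+1$ is pulled with probability at most $1/2$.

Change arm $k$ to pay 1. The learner's expected regret is now at least $T/4$, while that of $\pi_2$ is at most $4F_T$. Hence $T/4\le(4\rho+1)F_T$, which contradicts $F_T=o(T)$. ∎

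## E. Proof of Theorem 5

We use the construction of Appendix A, so (5) holds.

**One audit.** Condition on an account's earlier rounds and on its arm $a$ in round $n$, and let $u=r(a)-S$. Generate an infinite sequence of audit samples, independent of $J$. Let $\tau$ be the first $k\le n$ satisfying (3), with $\tau=\infty$ if there is none. A verdict occurs exactly when $\tau\le J$.

Let $\mathcal E$ be the event that $|\hat r_k-r(a)|\le\varepsilon_k$ for all $k$. Condition 1 gives

$$
\Pr(\mathcal E^c)\le\sum_{k\ge1}\Pr\big(|\hat r_k-r(a)|>\varepsilon_k\big)\le\sum_{k\ge1}\frac{e^{-4}}{\max\{n,k\}^5}\le\frac1{40n^4}.\tag{7}
$$

Two facts hold on $\mathcal E$.

1. Let $m=\min\{\tau,n\}$. Either $m=1$ or (3) fails at $m-1$, so $|u|\sqrt{m-1}\le(1+\gamma)\lambda_n/\gamma$. Since $\sqrt m\le\sqrt{m-1}+1$ and $|u|\le1\le\lambda_n$, we get $|u|\sqrt{nm}\le(1+2\gamma)L_n$.
2. If $\tau\le n$, then $|u|\sqrt{n\tau}\ge(1-\gamma)L_n$, and $\hat r_\tau-S$ has the sign of $u$. In particular $|u|\ge3\varepsilon_\tau$. The radii $\varepsilon_k$ decrease in $k$. So a verdict with $u>0$ makes the round last forever, and a verdict with $u<0$ flags it.

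Let $v$ be the probability that $\mathcal E$ holds and a verdict occurs. Then

$$
v=\mathbb E\left[\frac{\mathbf 1\{\mathcal E,\ \tau\le n\}}{\sqrt{n\tau}}\right].
$$

Fact 2 gives $(1-\gamma)L_nv\le|u|$. If $|u|>2L_n/n$, then Fact 1 forces $\tau\le n$ on $\mathcal E$ and gives $(1+2\gamma)L_nv\ge|u|\Pr(\mathcal E)$. Using (7) and $L_n/n\ge n^{-1/2}$, we conclude that in all cases

$$
(1-\gamma)L_nv\ \le\ |u|\ \le\ (1+2\gamma)L_nv+\frac{2L_n}n.\tag{8}
$$

**The accounts are metered.** If $u\ge0$, the round has no cost. If $u<0$, its expected cost has three parts.

- By (8), the pull in Step 2 costs at most $(1+2\gamma)L_n\Pr(\text{flag})+2L_n/n$.
- Given samples in $\mathcal E$, the audit pulls have expected cost $|u|\sum_{k\le m}(nk)^{-1/2}\le2|u|\sqrt{m/n}\le3L_n/n$, by Fact 1.
- Off $\mathcal E$, there are at most $n$ pulls before a verdict or the end of the audit. Each pull after a positive verdict requires $\hat r_k-r(a)>\varepsilon_k$ for a new value of $k$. By (7), these two kinds of pulls cost at most $(n+1)/(40n^4)\le L_n/n$ in expectation.

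Thus (M1) holds with

$$
g(n)=(1+2\gamma)L_n\mathbf 1\{\text{round }n\text{ is flagged}\}+\frac{6L_n}n.
$$

Since $\sum_{t\le n}L_t/t\le2L_n$ and $(1+2\gamma)+12\le14$, the quote (4) satisfies (M2).

**Bounding the quotes.** Fix account $i$. Let $N=\min\{T,N_i\}$, $u_t=r(A_t)-S$ and $D=\mathbb E[\mathrm{Deficit}_{S+\Delta}(\pi_i,T)]$. The quotes (4) increase, so $H_i\le Q(N)$.

When $u_t>0$, the quantity $v$ is at most the conditional probability that round $t$ never ends. Among the rounds $t\le N$, only round $N$ can fail to end. Summing the right inequality of (8) gives

$$
\mathbb E\sum_{t\le N}(u_t)_+\le(1+2\gamma)\mathbb E[L_N]+4\,\mathbb E[L_N]\le6\,\mathbb E[L_N].
$$

By the definition of the deficit, $\mathbb E[\Delta N-\sum_{t\le N}u_t]\le D$. Adding the two inequalities gives

$$
\Delta\,\mathbb E[N]+\mathbb E\sum_{t\le N}(u_t)_-\le D+6\,\mathbb E[L_N].\tag{9}
$$

By (7), Fact 2 and the left inequality of (8), round $t$ is flagged with conditional probability at most
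$$\frac{(u_t)_-}{(1-\gamma)L_t}+\frac1{40t^4}.$$
Since $(1+2\gamma)/(1-\gamma)\le1+4\gamma\le2$, equations (4) and (9) yield

$$
\mathbb E[Q(N)]\le(1+4\gamma)\,\mathbb E\sum_{t\le N}(u_t)_-+15\,\mathbb E[L_N]\le(1+4\gamma)D+27\,\mathbb E[L_N].\tag{10}
$$

**Part (a).** Let $\eta=\gamma\Delta/54$ and $F=\sup_{n\ge1}(L_n-\eta n)$. By (9),

$$
\mathbb E[L_N]\le F+\frac\gamma{54}\big(D+6\,\mathbb E[L_N]\big).
$$

Hence $\mathbb E[L_N]\le2F+\gamma D/27$, and (10) gives $\mathbb E[H_i]\le(1+5\gamma)D+54F$.

It remains to bound $F$. If $L_n>\eta n$, then $n/\log(en)<5\Lambda/(\gamma\eta)^2$, and so $\log(en)=O(\log(\Lambda/(\gamma\Delta)))$. The arithmetic–geometric mean inequality gives $L_n-\eta n\le5\Lambda\log(en)/(4\gamma^2\eta)$. Thus

$$
F=O\left(\frac{\Lambda}{\gamma^3\Delta}\log\frac\Lambda{\gamma\Delta}\right),
$$

and Proposition 2 proves part (a).

**Part (b).** Apply (9) and (10) with $T=n$ to one copy of $\pi_j$. They give $\Pr(N_i>n)\le B/(\Delta n)\le1/4$ and $\mathbb E[Q(N)]\le B$. The copy is therefore good, in the sense of Appendix B, with probability at least $1/2$. The last paragraph of the proof of Theorem 2 completes the argument. ∎
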